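# A short proof that payoff proportional learning converges in positive two-person games

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

In Peng's learning model [1], each player repeatedly averages her mixed strategy with her normalized vector of expected payoffs. The main theorem of [1] states that this process converges in every finite two-person game with strictly positive payoffs. We give a short, self-contained proof, valid for all initial strategies. It consists of one induction on matrix inequalities and one observation about the sign of an average. The same argument shows that such a game has exactly one payoff proportional equilibrium, which is the limit.

## 2 Introduction

Payoff proportional learning combines features of fictitious play and reinforcement learning. For two players with positive payoff matrices $A$ and $B$, it resembles the power method for $AB$. However, each player averages over the whole past, and the two players divide by different normalizing factors, which change in every round.

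Peng [1, Theorem 2] handles this by expanding the current strategy in powers of the product of the payoff matrices. That proof uses the Perron–Frobenius theorem, a diagonal similarity to a stochastic matrix, the limit theorem for powers of stochastic matrices, and estimates on the coefficients of the expansion. The two lemmas that control the coefficients in a general positive game (Lemmas 6 and 7 there) are only sketched.

We know of no other written proof of this theorem, but several related processes have been studied. Tang and Zhang [2] treat the process without averaging, using the convergence of power iteration. Birkhoff's contraction theorem for Hilbert's metric also covers that case (see [3]). Lins [4] treats iterations of order-preserving maps averaged with a fixed weight. Benaïm and Cloez [5] analyze a random averaging scheme for a Perron vector through a limiting differential equation.

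Our proof tracks only the linear inequalities that the strategies satisfy asymptotically. Such inequalities survive both normalization and averaging, so no coefficient has to be computed. We need no eigenvalue, projective metric, differential equation or fixed point theorem.

Both steps have classical ancestors. Lemma 1 is a form of the convergence of the power method, and we prove it by adapting the Markov–Doeblin minorization argument for stochastic matrices (see [6]). The induction in Lemma 2 is in the spirit of Milgrom and Roberts [7], who relate adaptive learning to iterated elimination of dominated strategies. Our contribution is the resulting short proof of Peng's theorem.

Section 3 recalls the model and Section 4 proves convergence. Section 5 identifies the limit, and Section 6 allows other step sizes and delays.

## 3 Learning Model

### 3.1 Definition

*A positive two-person game is a pair of matrices with strictly positive entries:*

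- an $m\times n$ matrix $A$, containing the payoffs of player 1;
- an $n\times m$ matrix $B$, containing the payoffs of player 2.

Strategies are probability column vectors $x\in\mathbb R^m$ and $y\in\mathbb R^n$. The expected payoffs of the pure strategies are the entries of $Ay$ for player 1 and of $Bx$ for player 2.

We write $\mathbf 1$ for the all-ones column vector, $z(i)$ for the $i$th entry of $z$, and $|z|$ for the sum of the entries of a nonnegative vector $z$. Inequalities between vectors or matrices are entrywise.

### 3.2 Learning model

The initial strategies $x_0,y_0$ are arbitrary and may have zero entries. For $t\ge1$, the rule of [1] is

$$
(t+1)x_t=t\,x_{t-1}+\frac{Ay_{t-1}}{|Ay_{t-1}|},\qquad
(t+1)y_t=t\,y_{t-1}+\frac{Bx_{t-1}}{|Bx_{t-1}|}.
$$

Summing over the rounds gives

$$
x_t=\frac1{t+1}\Big(x_0+\sum_{s=0}^{t-1}\frac{Ay_s}{|Ay_s|}\Big),\qquad
y_t=\frac1{t+1}\Big(y_0+\sum_{s=0}^{t-1}\frac{Bx_s}{|Bx_s|}\Big). \tag{1}
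$$

### 3.3 Comments

We use only two features of (1).

**(a)** The denominators $|Ay_s|$ and $|Bx_s|$ are bounded away from zero, since each is at least the smallest payoff of the game.

**(b)** If a real sequence has $\liminf\ge0$, then so does its sequence of running averages. Indeed, for any $\varepsilon>0$, all but finitely many terms are at least $-\varepsilon$, and the contribution of the other terms to the average tends to zero.

Applying (b) to $\pm(r_s-r)$ gives the familiar fact that if $r_s\to r$, then the running averages also tend to $r$.

## 4 Convergence Property

We start with a lemma about a single matrix.

**Lemma 1** *For any square matrix $M>0$, there are column vectors $0=c_0\le c_1\le c_2\le\cdots$, converging to a probability vector, such that*

$$
(I-c_k\mathbf 1^{T})M^k\ge0\qquad\text{for all }k\ge0 .
$$

**Proof:** Let $a$ and $b$ be the smallest and largest entries of $M$. The inequality holds for $k=0$. Given $c_k$, put

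$$
R=(I-c_k\mathbf 1^T)M^k\ge0,\qquad w=\mathbf 1^TM^k>0,\qquad d=\frac{a\,R\mathbf 1}{b\,|w|}\ge0,
$$

and set $c_{k+1}=c_k+d$. Since $RM\ge aR\mathbf 1\mathbf 1^T$ and $wM\le b|w|\mathbf 1^T$,

$$
(I-c_{k+1}\mathbf 1^T)M^{k+1}=RM-d\,wM\ \ge\ aR\mathbf 1\mathbf 1^T-b|w|\,d\,\mathbf 1^T=0 .
$$

Also $\mathbf 1^TR=(1-|c_k|)w$, so $|d|=\frac ab(1-|c_k|)$. Hence $1-|c_k|=(1-\frac ab)^k\to0$, and the nondecreasing sequence $c_k$ converges to a probability vector. □

**Theorem 1** (Peng [1, Theorem 2]) *In every positive two-person game, the learning process (1) converges from all initial strategies. Moreover, its limit $(x^\star,y^\star)$ depends only on $A$ and $B$.*

**Proof:** Let $M=AB>0$. We first pass from inequalities for powers of $M$ to inequalities for the process.

**Lemma 2** *If a real row vector $v$ satisfies $vM^k\ge0$ for some $k\ge 0$, then $\liminf_{t} vx_t\ge0$.*

**Pf:** For every real row vector $u$ of length $m$,

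$$
\liminf_t\, uABx_t\ge0\quad\Longrightarrow\quad\liminf_t\, uAy_t\ge0\quad\Longrightarrow\quad\liminf_t\, ux_t\ge0. \tag{2}
$$

For the first implication, (a) gives $\liminf_s uABx_s/|Bx_s|\ge0$. Multiply the formula for $y_t$ in (1) by $uA$ and apply (b). The second implication follows in the same way, multiplying the formula for $x_t$ by $u$.

Now $vM^kx_t\ge0$ for every $t$. Apply (2) successively with $u=vM^{k-1},\dots,vM,v$. This proves the lemma.

Take $c_k$ from Lemma 1 and let $x^\star=\lim_k c_k$, which depends only on $M$. Lemma 2 applies to each row of $I-c_k\mathbf 1^T$. Since $(I-c_k\mathbf 1^T)x_t=x_t-c_k$, it gives $\liminf_t x_t(i)\ge c_k(i)$. Letting $k\to\infty$,

$$
\liminf_t x_t(i)\ge x^\star(i)\qquad\text{for every }i .
$$

The entries of $x_t$ and of $x^\star$ both sum to $1$, so also

$$
\limsup_t x_t(i)\le1-\sum_{j\ne i}x^\star(j)=x^\star(i).
$$

Thus $x_t\to x^\star$. By (1) and (b), $y_t\to y^\star:=Bx^\star/|Bx^\star|$. □

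## 5 Convergence Point

We now recover the description of the limit given in [1, Theorems 1 and 3].

**Definition 5.1** *A pair of strategies $(x,y)$ is a payoff proportional equilibrium (PPE) if*

$$
x=\frac{Ay}{|Ay|},\qquad y=\frac{Bx}{|Bx|}.
$$

**Theorem 2** *In every positive two-person game, the limit $(x^\star,y^\star)$ is the unique PPE.*

**Proof:** We already have $y^\star=Bx^\star/|Bx^\star|$. Letting $t\to\infty$ in the first formula of (1) gives $x^\star=Ay^\star/|Ay^\star|$, so the limit is a PPE. The process started at any PPE is constant, and by Theorem 1 it converges to $(x^\star,y^\star)$. Hence there is no other PPE. □

## 6 An Extension of the Learning Model

The proof does not depend on the weights $1/(t+1)$ or on simultaneous updating.

**Proposition** *Consider a positive two-person game. Let $\alpha_t,\beta_t\in[0,1]$ satisfy $\sum_t\alpha_t=\sum_t\beta_t=\infty$, and let $\sigma(t),\tau(t)$ be nonnegative integers tending to infinity. If two sequences of strategies satisfy*

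$$
x_t=(1-\alpha_t)x_{t-1}+\alpha_t\frac{Ay_{\sigma(t)}}{|Ay_{\sigma(t)}|},\qquad
y_t=(1-\beta_t)y_{t-1}+\beta_t\frac{Bx_{\tau(t)}}{|Bx_{\tau(t)}|}
$$

*for all $t\ge1$, then $(x_t,y_t)$ converges to the unique PPE.*

**Proof:** Property (a) is unchanged. Reindexing a sequence by $\sigma$ or $\tau$ preserves limits and the condition $\liminf\ge0$. So the proof of Theorem 1 applies once we check (b) for the new averages.

Let $z_t=(1-\alpha_t)z_{t-1}+\alpha_tr_t$ be real numbers with $\liminf_t r_t\ge0$. Given $\varepsilon>0$, choose $N$ such that $r_t\ge-\varepsilon$ for $t>N$. By induction on $t>N$,

$$
z_t+\varepsilon\ \ge\ (z_N+\varepsilon)\prod_{s=N+1}^{t}(1-\alpha_s).
$$

The product tends to zero because $\sum_s\alpha_s=\infty$. As $\varepsilon$ is arbitrary, $\liminf_t z_t\ge0$. The same argument applies to $\beta_t$. □

In particular, Theorem 1 holds whether the expected payoffs in round $t$ are computed against the opponent's strategy at time $t-1$ or at time $t$.

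## 7 Conclusion

In a positive two-person game, every homogeneous linear inequality satisfied by all columns of some power of $AB$ holds asymptotically for the first player's strategy. These inequalities leave only one possible limit. This proves both the convergence of payoff proportional learning and the existence and uniqueness of the PPE in such games.

## Reference

[1] Peng, Binghui. "A new method of learning." Manuscript dated September 12, 2017.

[2] Tang, Pingzhong, and Hanrui Zhang. "Unit-sphere games." arXiv:1509.05480 (2015).

[3] Lemmens, Bas, and Roger Nussbaum. "Birkhoff's version of Hilbert's metric and its applications in analysis." arXiv:1304.7921 (2013).

[4] Lins, Brian. "Convergence of iterates in nonlinear Perron-Frobenius theory." arXiv:2207.14098 (2022).

[5] Benaïm, Michel, and Bertrand Cloez. "A stochastic approximation approach to quasi-stationary distributions on finite spaces." arXiv:1405.0448 (2014).

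[6] Seneta, Eugene. *Non-negative Matrices and Markov Chains.* 2nd ed. Springer (1981).

[7] Milgrom, Paul, and John Roberts. "Adaptive and sophisticated learning in normal form games." Games and Economic Behavior 3 (1991): 82–100.
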